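\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\problembox}[3]{%
  \begin{center}\fbox{\parbox{.93\textwidth}{%
  \textsc{#1}\\ \emph{Input:} #2\\ \emph{Output:} #3}}\end{center}}

\title{On Workflow Satisfiability with Efficiently Testable\\
Regular Constraints: A Proof from One Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A workflow is satisfiable if its steps can be assigned to authorized users without violating any of its constraints.
Crampton, Gutin and Yeo proved that, for $k$ steps, $n$ users and $c$ constraints, the satisfiability problem can be solved in time $\Ot(2^k(c+n^2))$, provided that the constraints are regular and the eligibility of a set of steps can be tested in time polynomial in $k$.
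Their proof rests on a set partitioning theorem of Bj\"orklund, Husfeldt and Koivisto.
In this paper, we give a short proof that uses no outside result.
It is based on one integer recurrence, whose correctness is seen by applying it to a monomial.
Under the same assumptions, the algorithm counts the valid assignments, and finds one if there is one, in deterministic time $\Ot(2^k(c+n))$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that automates a business process must decide who will carry out each of its steps.
An authorization policy says which users may perform a given step, and constraints restrict the combinations of users that may perform groups of steps.
Suppose, for example, that an expense claim must be submitted and then approved, that three users are authorized for both steps, and that nobody may do both.
Then six of the nine possible assignments are acceptable.
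In a larger workflow there may be no acceptable assignment at all.
The \textsc{Workflow Satisfiability Problem} (WSP) asks us to find one or to report that none exists.

Wang and Li~\cite{WangLi} showed that WSP is NP-hard and proposed treating the number $k$ of steps as a small parameter.
The main theorem of Crampton, Gutin and Yeo~\cite[Section~3.3]{CGY} concerns \emph{regular} constraints, which can be checked by testing each user's set of steps separately.
It states that, if each test takes time polynomial in $k$, then WSP with $n$ users and $c$ such constraints can be solved in time $\Ot(2^k(c+n^2))$.

Their proof is a reduction to \textsc{Max Weighted Partition}.
The difficulty, which is to obtain $2^k$ where the obvious dynamic program gives $3^k$, lies in the algorithm that they quote for that problem~\cite{BHK}.
One can instead use fast subset convolution~\cite{BHKK} or the fast Fourier transform~\cite{CP,GKM,Stoian}.
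Even when cut down to what WSP needs, each of these arguments has three parts: a combinatorial identity, a fast transform with its own proof of correctness, and a record of set sizes that excludes overlapping sets.

In this paper, we replace all three parts by one rule: to eliminate a variable from a polynomial, set it to a large integer $q$, set it to $0$, and subtract.
This simplifies the proof in two ways.
\begin{enumerate}
\item There is no transform to define, compute or invert.
The rule turns a product of multilinear polynomials into two products of the same kind and half the size, so it is already the algorithm.
\item There are no tables indexed by set size and no dynamic program to combine them.
Modulo a power of $q$, the same subtraction discards both the terms that omit a step and the terms that repeat one.
\end{enumerate}
The proof covers the whole theorem, including the construction of an assignment and the cost of arithmetic, and it gives $n$ in place of $n^2$.
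The underlying ideas are classical, and we credit them in Section~\ref{sec:related}.
Our contribution is a way of combining them that makes the usual intermediate results unnecessary.

In the next section, we define WSP.
Section~\ref{sec:main} contains the proof, and Section~\ref{sec:constraints} applies it to some common types of constraint.
We end with a discussion of related and future work.

\section{The Workflow Satisfiability Problem}\label{sec:wsp}

We use the model of~\cite{CGY}.

\begin{definition}
A \emph{constrained workflow authorization schema} $W=(S,U,\leqslant,A,C)$ consists of a partially ordered set of steps $(S,\leqslant)$, a set of users $U$, an authorization relation $A\subseteq S\times U$ and a set of constraints $C$.
A \emph{plan} is a function $\pi:S\to U$, and each constraint specifies which plans \emph{satisfy} it.
A plan $\pi$ is \emph{authorized} if $(s,\pi(s))\in A$ for every step $s$, and \emph{valid} if, in addition, it satisfies every constraint in $C$.
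\end{definition}

\problembox{Workflow Satisfiability Problem (WSP)}
{A schema $W=(S,U,\leqslant,A,C)$.}
{A valid plan for $W$, or a report that there is none.}

The order on the steps has no bearing on validity.
Throughout, $S=\{s_1,\dots,s_k\}$, $n=|U|$ and $c=|C|$, with $k,n\geqslant 1$.
Running times refer to a random access machine and include the bit cost of arithmetic.
As in~\cite{CGY}, $\Ot(T)$ means $O(T\log^d T)$ for some constant $d$.
In particular, $\Ot(2^k(c+n))$ absorbs any factor polynomial in $k$ and $\log(c+n)$.

\section{WSP and Fixed-Parameter Tractability}\label{sec:main}

We first recall the notions from~\cite{CGY} that appear in the hypotheses of the theorem.
We then state the theorem and prove it.

\subsection{Eligible Sets}

The \emph{blocks} of a plan $\pi$ are the non-empty sets of the form $\pi^{-1}(u)$, where $u\in U$.

\begin{definition}
Let $\gamma$ be a constraint.
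A set $F\subseteq S$ is \emph{$\gamma$-eligible} if it is a block of some plan that satisfies $\gamma$.
It is \emph{eligible} if it is $\gamma$-eligible for every $\gamma\in C$.
The constraint $\gamma$ is \emph{regular} if it is satisfied by every plan whose blocks are all $\gamma$-eligible.
\end{definition}

\begin{proposition}\label{pro:blocks}
If every constraint is regular, then a plan is valid if and only if it is authorized and all its blocks are eligible.
\end{proposition}

\begin{proof}
A valid plan witnesses the eligibility of its own blocks.
The converse is the definition of regularity.
\end{proof}

\subsection{Reducing WSP to \textsc{Multilinear Coefficient}}

\begin{theorem}\label{thm:main}
Let $W=(S,U,\leqslant,A,C)$ be a schema for which
\textup{(i)}~every constraint is regular, and
\textup{(ii)}~given $\gamma\in C$ and $F\subseteq S$, we can decide whether $F$ is $\gamma$-eligible in time polynomial in $k$.
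Then we can count the valid plans and solve WSP for $W$ in deterministic time $\Ot(2^k(c+n))$, and hence in time $\Ot(2^k(c+n^2))$.
\end{theorem}

We will express the number of valid plans as a coefficient in a product of polynomials, one for each user.
These polynomials are \emph{multilinear}: they have degree at most one in each variable.
We therefore solve the following problem first.

\problembox{Multilinear Coefficient}
{An integer $q\geqslant 2$ and multilinear polynomials $P_1,\dots,P_n\in\mathbb{Z}[x_1,\dots,x_k]$, each given by its table of $2^k$ coefficients.}
{$N\bmod q$, where $N$ is the coefficient of $x_1\cdots x_k$ in $P_1\cdots P_n$.}

\begin{lemma}\label{lem:coefficient}
\textsc{Multilinear Coefficient} can be solved by $O(kn2^k)$ additions, subtractions and multiplications modulo $q^{k+1}$, followed by one integer division.
\end{lemma}

\begin{proof}
For any $P\in\mathbb{Z}[x_1,\dots,x_j]$, define the integer $D_j(P)$ by
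\begin{equation}\label{eq:rec}
  D_0(P)=P,\qquad
  D_j(P)=D_{j-1}\bigl(P|_{x_j=q}\bigr)-D_{j-1}\bigl(P|_{x_j=0}\bigr).
\end{equation}
The map $D_k$ is linear and, with the convention $0^0=1$,
\[
  D_k(x_1^{e_1}\cdots x_k^{e_k})=\prod_{j=1}^k\,(q^{e_j}-0^{e_j}).
\]
The $j$th factor is $0$ if $e_j=0$, and $q^{e_j}$ otherwise.
So $D_k$ sends $x_1\cdots x_k$ to $q^k$ and every other monomial to a multiple of $q^{k+1}$.
Hence
\[
  D_k(P_1\cdots P_n)\equiv Nq^k \pmod{q^{k+1}},
\]
and dividing the least non-negative residue by $q^k$ gives $N\bmod q$.

We evaluate~\eqref{eq:rec} recursively, modulo $q^{k+1}$, keeping each product as a list of $n$ multilinear factors.
In a call to $D_j$ with $j\geqslant1$, each factor has the form $L+x_jH$, where $L$ and $H$ are multilinear in $x_1,\dots,x_{j-1}$ and occupy the two halves of its table.
The two substitutions replace this factor by $L+qH$ and by $L$, so both recursive calls can be prepared with $O(n2^j)$ operations.
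A call to $D_0$ multiplies $n$ numbers.
There are $2^{k-j}$ calls to $D_j$, so each of the $k+1$ levels takes $O(n2^k)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each user $u$, let
\[
  P_u=1+\sum_F\ \prod_{s_j\in F}x_j,
\]
where $F$ ranges over the non-empty eligible sets with $F\times\{u\}\subseteq A$.
A term in the expansion of $\prod_u P_u$ selects, for each user $u$, a set $F_u$ that is either empty or of this kind.
The term equals $x_1\cdots x_k$ precisely when every step lies in exactly one $F_u$, that is, when there is a (unique) plan $\pi$ with $F_u=\pi^{-1}(u)$ for all $u$.
By Proposition~\ref{pro:blocks}, the plans that arise in this way are exactly the valid ones.
Thus the coefficient $N$ of $x_1\cdots x_k$ is the number of valid plans.
Since $0\leqslant N\leqslant n^k$, Lemma~\ref{lem:coefficient} with $q=n^k+1$ returns $N$ itself.

Listing the eligible sets takes time $\Ot(2^k(c+1))$ by~(ii), and filling in the tables takes time $\Ot(2^kn)$.
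Residues modulo $q^{k+1}$ have $O(k^2\log(n+1))$ bits, so schoolbook arithmetic performs each operation in time polynomial in $k$ and $\log n$.
We therefore obtain $N$ in time $\Ot(2^k(c+n))$.

It remains to find a valid plan when $N>0$.
If we replace $A$ by a subset $A'$ and keep the same eligible sets, the procedure counts the valid plans that use only pairs in $A'$.
Start with $A'=A$.
While some step $s$ has at least two users in $A'$, split these users as evenly as possible into two halves.
A valid plan assigns $s$ to a user in one of the halves, so with one further count we can restrict $s$ to a half for which the count stays positive.
After at most $k\lceil\log_2 n\rceil$ counts, every step has a single user and $A'$ is a valid plan.
The total time is still $\Ot(2^k(c+n))$.
\end{proof}

\begin{example}
For the expense claim of Section~\ref{sec:intro}, we have $k=2$, $n=3$ and $q=10$, and each user has the polynomial $1+x_1+x_2$.
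Then
\begin{align*}
  D_2\bigl((1+x_1+x_2)^3\bigr)
    &=D_1\bigl((11+x_1)^3\bigr)-D_1\bigl((1+x_1)^3\bigr)\\
    &=(21^3-11^3)-(11^3-1^3)=6600.
\end{align*}
The residue modulo $10^3$ is $6\cdot10^2$, which gives the six valid plans.
The discarded $6000$ comes from the terms $3x_1^2x_2$ and $3x_1x_2^2$, in which a step is performed twice.
\end{example}

\section{Counting and Entailment Constraints}\label{sec:constraints}

We now apply the proof to the constraints that were shown to be regular in~\cite{CGY}.
A plan $\pi$ satisfies the \emph{counting constraint} $(t_\ell,t_r,S')$ if the number of steps of $S'$ given to each user is zero or lies between $t_\ell$ and $t_r$.
For a relation $\rho$ on $U$ and non-empty sets $S_1,S_2\subseteq S$, it satisfies the \emph{entailment constraint} $(\rho,S_1,S_2)$ if $(\pi(s),\pi(s'))\in\rho$ for some $s\in S_1$ and $s'\in S_2$.

\begin{corollary}
WSP can be solved in time $\Ot(2^k(c+n))$ if every constraint is a counting constraint or has the form $(\ne,S_1,S_2)$ or $(=,\{s\},S_2)$.
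\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} needs only a test for each constraint, running in time polynomial in $k$, such that a plan satisfies the constraint if and only if each of its blocks $F$ passes.
For $(t_\ell,t_r,S')$, we test that $|F\cap S'|$ is zero or lies between $t_\ell$ and $t_r$.
The constraint $(\ne,S_1,S_2)$ fails exactly when one user performs all of $S_1\cup S_2$, so we test that $S_1\cup S_2\not\subseteq F$.
For $(=,\{s\},S_2)$, we test that $s\notin F$ or $F\cap S_2\ne\emptyset$.
\end{proof}

\section{Concluding Remarks}

We have derived the main theorem of~\cite{CGY} from recurrence~\eqref{eq:rec} alone.
The algorithm is correct because of the way the recurrence acts on a monomial.
It is fast because each level doubles the number of calls and halves the tables.

\subsection{Related Work}\label{sec:related}

Eligible sets, regular constraints and the view of a plan as a partition into eligible sets are due to Crampton, Gutin and Yeo~\cite{CGY}.
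We know of three established ways to solve the resulting partition problem in time $2^k$ times a polynomial.
\begin{itemize}
\item Bj\"orklund, Husfeldt and Koivisto~\cite{BHK} count covers by inclusion--exclusion and identify partitions as the covers of total size $k$.
To evaluate the summands, they compute a fast zeta transform for each set size and combine the results by dynamic programming.
\item Bj\"orklund, Husfeldt, Kaski and Koivisto~\cite{BHKK} combine two set functions at a time, using ranked zeta transforms, a convolution over the ranks and M\"obius inversion; see also~\cite[Chapter~10]{Book}.
Applying their algorithm once per user also gives a running time linear in $n$, so we do not regard that improvement over~\cite{CGY} as new.
\item Cygan and Pilipczuk~\cite{CP}, Golovnev, Kulikov and Mihajlin~\cite{GKM} and Stoian~\cite{Stoian} encode sets as binary numbers and track set sizes to rule out carries.
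These arguments are short, but they leave the speed-up to the fast Fourier transform, which needs either a suitable ring or an analysis of precision.
\end{itemize}

Our proof is closest to the first of these, and it exploits the same cancellation.
Unrolling~\eqref{eq:rec} gives an inclusion--exclusion sum over $\{0,q\}^k$, which for $k$ linear forms is Ryser's formula for the permanent~\cite{Ryser}, scaled by $q^k$.
The substitutions along the way perform a weighted form of the additions in Yates's algorithm~\cite{Yates}, and the powers of $q$ do the work of the size index.
The proof, however, has no need to state or verify any of these facts.

The remaining ingredients also have precedents.
Encoding partitions by the monomial $x_1\cdots x_k$ is standard; see~\cite[Corollary~1]{GKM}.
Recursing on one coordinate at a time is a familiar way to organize a convolution algorithm; see Brand et al.~\cite{BCLP} for a recent account.
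Up to a factor $q$, our rule is a difference quotient standing in for a derivative, which is the basic example in the theory of border rank.
Bj\"orklund and Kaski~\cite{BK} derive fast subset convolution from that point of view, using three applications of Yates's algorithm over polynomials in an indeterminate $\epsilon$.
Replacing an indeterminate by a large integer is Kronecker's substitution, and finding a solution by repeated halving is ordinary self-reduction.
We have not found the proof of Lemma~\ref{lem:coefficient} in this form in the literature.

\subsection{Future Work}

Like the algorithm of~\cite{CGY}, ours stores tables of size exponential in $k$.
It would be useful to know for which regular constraints the same running time is possible in polynomial space.

We also make no claim that the base $2$ is optimal.
Gutin and Wahlstr\"om~\cite{GW} proved that it is, assuming the Strong Exponential Time Hypothesis.
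Recent preprints report that even the weaker Exponential Time Hypothesis is false (see~\cite{KKN} and the references there), so this question deserves another look.

\begin{thebibliography}{99}

\bibitem{BHKK}
A.~Bj\"orklund, T.~Husfeldt, P.~Kaski and M.~Koivisto.
Fourier meets M\"obius: fast subset convolution.
In \emph{Proceedings of STOC 2007}, 67--74.

\bibitem{BHK}
A.~Bj\"orklund, T.~Husfeldt and M.~Koivisto.
Set partitioning via inclusion-exclusion.
\emph{SIAM Journal on Computing} 39(2):546--563, 2009.

\bibitem{BK}
A.~Bj\"orklund and P.~Kaski.
The asymptotic rank conjecture and the set cover conjecture are not both true.
arXiv:2310.11926, 2023.

\bibitem{BCLP}
C.~Brand, R.~Curticapean, B.~Li and K.~Pratt.
Faster convolutions: Yates and Strassen revisited.
arXiv:2505.22410, 2025.

\bibitem{CGY}
J.~Crampton, G.~Gutin and A.~Yeo.
On the parameterized complexity and kernelization of the workflow satisfiability problem.
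\emph{ACM Transactions on Information and System Security} 16(1), 2013.
arXiv:1205.0852.

\bibitem{Book}
M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{CP}
M.~Cygan and M.~Pilipczuk.
Exact and approximate bandwidth.
\emph{Theoretical Computer Science} 411(40--42):3701--3713, 2010.

\bibitem{GKM}
A.~Golovnev, A.~S. Kulikov and I.~Mihajlin.
Families with infants: speeding up algorithms for NP-hard problems using FFT.
arXiv:1410.2209, 2014.

\bibitem{GW}
G.~Gutin and M.~Wahlstr\"om.
Tight lower bounds for the workflow satisfiability problem based on the strong exponential time hypothesis.
arXiv:1508.06829, 2015.

\bibitem{KKN}
T.~Koana, S.~Kumabe and J.~Nederlof.
Subexponential-time algorithms for $k$-set cover and Hamiltonicity via containers.
arXiv:2612.05927, 2026.

\bibitem{Ryser}
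H.~J. Ryser.
\emph{Combinatorial Mathematics}. Mathematical Association of America, 1963.

\bibitem{Stoian}
M.~Stoian.
Did Fourier really meet M\"obius? Fast subset convolution via FFT.
arXiv:2404.18522, 2024.

\bibitem{WangLi}
Q.~Wang and N.~Li.
Satisfiability and resiliency in workflow authorization systems.
\emph{ACM Transactions on Information and System Security} 13(4), 2010.

\bibitem{Yates}
F.~Yates.
\emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of Soil Science, 1937.

\end{thebibliography}

\end{document}
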